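\documentclass{llncs}

\usepackage{amsmath,amssymb}
\usepackage[english]{babel}

\newcommand{\qedbox}{\hfill \ensuremath{\Box}}
\newcommand{\yes}{{\sc yes}}
\newcommand{\no}{{\sc no}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}
\title{Density-based group testing with a gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
\noindent Among $n$ elements at least $k$ are defective. A test on a set $Q$ answers \yes{} if at least $\alpha|Q|$ of its elements are defective, \no{} if at most $\beta|Q|$ are, and arbitrarily otherwise. Gerbner, Keszegh, P\'alv\"olgyi and Wiener studied the case without a gap and proposed the general case as an open problem. For all fixed $0\le\beta<\alpha<1$ we determine, asymptotically as $n-k\to\infty$, the number of tests a deterministic adaptive algorithm needs to find a defective. For $k\ge\alpha n$, where binary search works if there is no gap, the answer is an explicit constant times $\sqrt{n-k}$.

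We also let the thresholds be chosen anew for each test, subject to $\alpha-\beta=1/a$ with $a$ an integer, and find the asymptotics uniformly in $n$, $k$ and $a$. For fixed $a$ and $k=\lceil pn\rceil$, with $0<p<1$ fixed, the answer is $(r!(r/a-p)n)^{1/r}$, where $r=\lfloor ap\rfloor+1$. The speed of binary search is reached when $a$ grows to $(\log_2 n)/(2p)$.
\end{abstract}

\section{Introduction}

Group testing goes back to Dorfman \cite{dorfman}, who proposed pooling blood samples so that one test can clear many people. In the classical model a test reports whether a subset of $[n]=\{1,\dots,n\}$ contains a defective element, and repeated halving finds a defective with $\lceil\log n\rceil$ tests.

A real test reacts to concentration rather than to presence. Gerbner, Keszegh, P\'alv\"olgyi and Wiener \cite{gkpw} therefore introduced tests that answer \yes{} exactly when at least an $\alpha$ fraction of the tested set is defective. They showed that about $n/\lfloor 1/\alpha\rfloor$ tests are needed if the number of defectives is bounded, while halving still works if there are at least $\alpha n$ of them. Their paper ends by proposing a model with two thresholds, between which the answer is unreliable. It also asks what happens if the threshold may change from test to test. We study the first model, and then the combination of the two.

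\begin{definition}
Let $0\le\beta<\alpha\le1$ and let $D\subseteq[n]$ be the set of defectives. For a question of \emph{type} $(\alpha,\beta)$ on a nonempty set $Q\subseteq[n]$, the answer \yes{} is \emph{legal} if $|Q\cap D|>\beta|Q|$, and the answer \no{} is legal if $|Q\cap D|<\alpha|Q|$. For a nonempty set $\cT$ of types, $g(n,k,\cT,m)$ is the smallest $q$ such that some deterministic adaptive algorithm finds $m$ defectives with at most $q$ questions of types in $\cT$, whenever $|D|\ge k$ and all answers are legal.
\end{definition}

For a single type we write $g(n,k,\alpha,\beta,m)$. If $m=1$ and $\cT$ consists of all types with \emph{gap} $\alpha-\beta=\varepsilon$, we write $g^*(n,k,\varepsilon)$. We always assume $1\le m\le k\le n$, and $\log$ has base $2$. A question on a single element is answered correctly, whatever its type.

Any fixed gap destroys binary search. For fixed $0\le\beta<\alpha<1$, $k\ge\alpha n$ and $n-k\to\infty$ we prove
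\[
g(n,k,\alpha,\beta,1)\sim\sqrt{\frac{2\tau(n-k)}{1-\alpha}}.
\]
Here $\tau=\alpha-\beta$ if $1/\alpha$ is an integer, and in general $\tau$ is given by the rational approximations of $\alpha$. The full theorem covers every $k$. For $\beta>0$ it also covers every $m$, with an additional error $O(m)$.

Changing the thresholds lowers the exponent. If half of the elements are defective and the gap is $1/10$, then every single type needs $\Omega(\sqrt n)$ questions, whereas $g^*\sim(72n)^{1/6}$. We determine $g^*(n,k,1/a)$ up to lower order terms for all integers $a$, which may grow with $n$. This describes the whole passage from polynomial to logarithmic complexity.

Tests with a gap were introduced by Damaschke \cite{damaschke}, with thresholds that do not depend on the size of the tested set. Non-adaptive strategies for his model and its relatives appear in \cite{adl2,cheraghchi}, and selectable thresholds on the number of defectives in \cite{tms}. These papers aim at the whole defective set. The search for only one defective was also considered by Ahlswede, Deppe and Lebedev \cite{adl1}. We know of no earlier bounds for this problem with density tests and $\beta<\alpha$.

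Our algorithms adapt familiar ideas: the egg-dropping puzzle \cite{boardman}, search with few positive answers \cite{debonis}, and the low-weight binary words behind Katona's theorem on separating systems \cite{katona}. The main work is to show that arbitrary overlapping questions do no better. Our adversaries keep a fractional set of defectives and round it at the end. The rounding starts from the linear algebra method of Beck and Fiala \cite{bf}. Keeping some constraints exactly and the others approximately is the subject of a general theorem of Bansal \cite{bansal}. Lemma~\ref{partial} is a statement of this kind, for which we include a short proof.

Section~\ref{bounds} gives the order of magnitude for any finite set of types and a fixed fraction of defectives. Section~\ref{main} contains the asymptotic solution for one type, and Section~\ref{variable} the one for variable thresholds. Section~\ref{open} lists what remains open.

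\section{Upper and lower bounds}\label{bounds}

Suppose that a set has density at least $\alpha$, and we split it into parts. One of the parts is answered \yes{}, but we only learn that its density exceeds $\beta$. To repeat the step we need a type whose upper threshold is at most $\beta$. The number of possible repetitions turns out to determine the exponent.

\begin{theorem}\label{staircase}
Fix $0<p<1$ and a finite nonempty set $\cT$ of types. Let $r$ be the largest number of pairwise disjoint open intervals $(\beta,\alpha)$ that come from types in $\cT$ with $\alpha\le p$. Then
\[
g(n,\lceil pn\rceil,\cT,1)=\Theta\bigl(n^{1/(r+1)}\bigr).
\]
\end{theorem}

We need two lemmas, which will also be used later. For a vector $x$ and a set $A$ of coordinates put $x(A)=\sum_{e\in A}x_e$. A coordinate is \emph{fractional} if its value lies strictly between $0$ and $1$. For an integer $r\ge1$ let
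\[
E(r)=\bigl(2r^2\ln(2r)\bigr)^{1/3}.
\]

\begin{lemma}\label{partial}
Let $I$ be a finite set and let $x\in[0,1]^I$ have at most $r$ fractional coordinates. Let $L$ be a linear subspace of $\mathbb{R}^I$ and $\cS$ a family of at most $r$ subsets of $I$. Then there is a $y\in[0,1]^I\cap(x+L)$, equal to $x$ wherever $x$ is integral, such that
\begin{enumerate}
\item[(i)] $|y(S)-x(S)|\le E(r)$ for all $S\in\cS$;
\item[(ii)] the vectors of $L$ supported on the fractional coordinates of $y$ form a space of dimension at most $E(r)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $\cS$ is nonempty. Put $E=E(r)$, $\theta=E^2/r^2$ and $\mu=\theta^2r/(2E)$. Among the vectors of $[0,1]^I\cap(x+L)$ that equal $x$ wherever $x$ is integral, let $y$ minimize
\[
\Phi(y)=\ln\sum_{S\in\cS}\Bigl(e^{\theta(y(S)-x(S))}+e^{-\theta(y(S)-x(S))}\Bigr)-\mu\|y-x\|_2^2 .
\]
We have $\Phi(y)\le\Phi(x)\le\ln(2r)$ and $\|y-x\|_2^2\le r$. Hence
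\[
|y(S)-x(S)|\le\frac{\ln(2r)+\mu r}{\theta}=\frac E2+\frac E2,
\]
which is (i).

Let $W$ be the space in (ii). From $y$ we can move a little both ways along any $z\in W$, so the second derivative of $\Phi$ in direction $z$ is nonnegative. Let $\pi_S$ be the share of the two terms of $S$ in the sum above, so that $\sum_S\pi_S=1$. The second derivative of the logarithm is $\theta^2$ times the variance of a random variable with second moment $\sum_S\pi_Sz(S)^2$. Thus every unit vector $z\in W$ satisfies
\[
2\mu\le\theta^2\sum_S\pi_Sz(S)^2 .
\]
Add these inequalities over an orthonormal basis of $W$. By Bessel's inequality, the sum of $z(S)^2$ over the basis is at most the number of fractional coordinates of $y$ in $S$, which is at most $r$. So $2\mu\dim W\le\theta^2r$, that is, $\dim W\le E$.
\qedbox \end{proof}

\begin{lemma}\label{round}
Let $x\in[0,1]^n$, and let $\cH$ and $\cS$ be families of subsets of $[n]$ with $|\cH|+|\cS|\le r$. Let $d(S)$ be the number of members of $\cH$ that meet $S$. Then there is a set $D\subseteq\{e:x_e>0\}$ such that $|D\cap H|<x(H)$ for all $H\in\cH$ with $x(H)>0$, and
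\[
x(S)-d(S)-2E(r)\le|D\cap S|<x(S)+E(r)\qquad\mbox{for all }S\in\cS .
\]
\end{lemma}

\begin{proof}
We first prove this with $\le$ in place of $<$. Consider the polytope of vectors in $[0,1]^n$ that vanish where $x$ does and have the same sum as $x$ on each member of $\cH\cup\cS$. A vertex of it has at most $r$ fractional coordinates. Apply Lemma~\ref{partial} to a vertex, with $L=\{z:z(H)=0\mbox{ for all }H\in\cH\}$, and let $D=\{e:y_e=1\}$. The upper bounds follow at once.

A vector supported on $S$ has to satisfy only $d(S)$ equations to belong to $L$. So by (ii), at most $d(S)+E(r)$ fractional coordinates of $y$ lie in $S$. Together with (i) this gives the lower bound.

For the strict inequalities, apply what we have proved to $(1-\eta)x$. The same set $D$ occurs for arbitrarily small $\eta>0$, and this set has all the required properties.
\qedbox \end{proof}

In the lower bounds we may assume that an algorithm asks the same number of questions, and then names an element, for every sequence of answers. We give a rule for answering, and construct a set $D$ that makes all our answers legal and misses the named element. If the algorithm is correct, then $|D|<k$.

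\begin{proof}[of Theorem \ref{staircase}]
For the upper bound take types with $p\ge\alpha_1>\beta_1\ge\alpha_2>\dots>\beta_r$, and let $s=\lceil n^{1/(r+1)}\rceil$. Before step $i$ we have a set of size at most $s^{r+2-i}$ and density at least $\alpha_i$. Split it into at most $s$ parts of size at most $s^{r+1-i}$, and ask them with type $(\alpha_i,\beta_i)$. Some part is answered \yes{}, and we continue with it. After $r$ steps we have at most $s$ elements, among them a defective, and we ask them one by one. This takes at most $(r+1)s$ questions in all.

We turn to the lower bound. For a finite family of open intervals, the largest number of disjoint members equals the smallest number of points that meet all members. So there are $0<\gamma_1<\dots<\gamma_r<p$ such that each type with $\alpha\le p$ can be given an \emph{index} $j$ with $\beta<\gamma_j<\alpha$. Choose $\gamma_{r+1}\in(p,1)$ below all upper thresholds that exceed $p$. Fix $\eta>0$ such that $\gamma_{r+1}-\eta\ge p$, and $\gamma_j-\eta\ge\beta$ for every type of index $j$.

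Consider an algorithm with $q$ questions. Put $E=E(q+1)$ and $K=(2q+2E+1)/\eta$. We answer \no{} whenever $\alpha>p$. To a question $Q$ of index $j$ we answer \yes{} exactly if $|Q|>K^j$.

Let $x_e=0$ for the named element. For any other $e$ let $x_e=\gamma_j$, where $j$ is the smallest index of a question that contains $e$ and was answered \no{}. If there is none, let $j=r+1$. Apply Lemma~\ref{round}, putting the questions answered \no{} into $\cH$, and the other questions and $[n]$ into $\cS$. All answers \no{} are legal for the resulting set $D$. At most $qK^{j-1}+1$ elements have $x_e<\gamma_j$, so every $S\in\cS$ with $|S|>K^j$ satisfies
\[
|D\cap S|\ge\gamma_j|S|-qK^{j-1}-1-q-2E\ge\gamma_j|S|-\eta K^j>(\gamma_j-\eta)|S| .
\]
Hence the answers \yes{} are legal too. If $n>K^{r+1}$, the same inequality gives $|D|>pn$, a contradiction. Therefore $n^{1/(r+1)}\le K=O(q+1)$.
\qedbox \end{proof}

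\noindent\emph{Remark.} It follows that $g^*(n,\lceil pn\rceil,\varepsilon)=\Theta(n^{1/(\lfloor p/\varepsilon\rfloor+1)})$ for every fixed $0<\varepsilon\le1$. For the upper bound use the types $(i\varepsilon,(i-1)\varepsilon)$. For the lower bound note that shrinking the interval $(\beta,\alpha)$ can only help the questioner. Choose $\varepsilon'<\varepsilon$ with $\lfloor p/\varepsilon'\rfloor=\lfloor p/\varepsilon\rfloor$, and finitely many intervals of length $\varepsilon'$ such that every interval of length $\varepsilon$ in $[0,1]$ contains one of them.

\section{The main theorem}\label{main}

In this section $0\le\beta<\alpha<1$ are fixed. For $0\le p<\alpha$ define
\[
\lambda(p)=\sup\left\{\frac{u-pv}{v-1}\;:\;u,v\mbox{ positive integers},\ \frac uv<\alpha\right\},
\]
and put $\lambda(p)=0$ for $p\ge\alpha$. Letting $u/v\to\alpha$ we see that $\lambda(p)\ge\alpha-p$. If $1/\alpha$ is an integer and $p<\alpha$, then equality holds, because $u/v<\alpha$ then implies $u\le\alpha(v-1)$. Let
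\[
\tau=\lambda(\beta),\qquad
M=\max\left\{\lambda(k/n)\,n,\ \sqrt{\frac{2\tau(n-k)}{1-\alpha}}\right\}.
\]

\begin{theorem}\label{maintheorem}
For every $\eta>0$ there is a constant $C=C(\alpha,\beta,\eta)$ such that for all $n$, $k$ and $m$, with $m=1$ in case $\beta=0$,
\[
(1-\eta)M-C\le g(n,k,\alpha,\beta,m)\le(1+\eta)M+Cm .
\]
In particular, $g(n,k,\alpha,\beta,1)\sim M$ as $n-k\to\infty$.
\end{theorem}

A set of size $b$ that is answered \no{} has at most $c(b)=\lceil\alpha b\rceil-1$ defectives. We call $c(b)$ its \emph{capacity}. The first lemma explains the function $\lambda$.

\begin{lemma}\label{scan}
Let $0\le p\le p_0<\alpha$. If a set $Y$ is known to contain at least $\max\{p|Y|,m\}$ defectives, then $m$ of them can be found with $\lambda(p)|Y|+O(m)$ questions. The implied constant depends only on $\alpha$ and $p_0$.
\end{lemma}

\begin{proof}
We first partition $Y$ into at most $\lambda(p)|Y|+O(1)$ blocks of bounded size and of total capacity at most $p|Y|$.

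Start with $u/v=0/1$ and $s/b=1/1$. Repeatedly replace one of the two fractions by $(u+s)/(v+b)$, so that $u/v<\alpha\le s/b$ remains true. The equation $sv-ub=1$ is preserved. List the successive pairs $(s,b)$. If the list is finite, then the lower fractions tend to its last member, so this member has $s/b=\alpha$. In that case continue the list with $(2s,2b),(3s,3b),\dots$. Along the list we have $c(b)\le s-1$, $s\ge\alpha b$ and $b\to\infty$.

Let $(s',b')$ be the first pair with $s'-1>pb'$, and let $(s,b)$ be the pair before it. Both are bounded in terms of $\alpha$ and $p_0$. As $s-1\le pb$, there are real numbers $X,X'\ge0$ with
\[
Xb+X'b'=|Y|,\qquad X(s-1)+X'(s'-1)=p|Y| .
\]
If $s/b=s'/b'=\alpha$, then $X+X'=(\alpha-p)|Y|$. Otherwise $(s',b')=(s+u,b+v)$ for one of the lower fractions $u/v$, and $sv-ub=s'v-ub'=1$. Here $u\ge1$, since $s'>1$. Then
\[
X+X'=v(Xs+X's')-u|Y|=v(p|Y|+X+X')-u|Y|,
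\]
so $X+X'=|Y|(u-pv)/(v-1)$. In both cases $X+X'\le\lambda(p)|Y|$. Take $\lfloor X\rfloor$ blocks of size $b$ and $\lfloor X'\rfloor$ blocks of size $b'$. The fewer than $b+b'$ remaining elements become singletons, which have capacity $0$.

Next, break $m$ blocks of positive capacity into singletons, or all such blocks if there are fewer. The total capacity is now at most $\max\{p|Y|-m,0\}$. Ask every block, and after each \yes{} ask the elements of the block one by one. Stop when $m$ defectives are known. Each \yes{} yields a defective, so the number of questions is as claimed. If we never stopped, $Y$ would have at most $m-1+\max\{p|Y|-m,0\}$ defectives, contrary to the assumption.
\qedbox \end{proof}

The rounding in Lemma~\ref{round} may lose one defective for each member of $\cH$. To get the right constant for every $\alpha$ we must lose less. We split $x$ into $v$ shares and keep the best one, an idea familiar from consensus division \cite{ghims}.

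\begin{lemma}\label{shares}
Let $v\ge2$ be an integer, $x\in[0,1]^n$, and $U=\{e:vx_e\mbox{ is an integer}\}$. Let $\cH$ be a family of subsets of $U$. Call $D\subseteq\{e:x_e>0\}$ \emph{admissible} if $|D\cap H|\le x(H)$ for all $H\in\cH$.
\begin{enumerate}
\item[(a)] If $U=[n]$, then some admissible $D$ has $|D|\ge x([n])-(1-1/v)|\cH|$.
\item[(b)] If $\cS$ is a family of subsets of $[n]$ and $|\cH|+|\cS|\le r$, then some admissible $D$ satisfies, for all $S\in\cS$,
\[
x(S)-(1-1/v)|\cH|-2E(2vr)\le|D\cap S|\le x(S)+E(2vr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $K$ be the polytope of arrays $y=(y^1,\dots,y^v)$, with $y^i\in[0,1]^n$, that satisfy
\[
\sum_{i=1}^v y^i_e=vx_e\quad(e\in U),\qquad y^i(H)=x(H)\quad(H\in\cH,\ 1\le i\le v).
\]
It contains $(x,\dots,x)$. For $y\in K$ all the sets $D_i=\{e:y^i_e=1\}$ are admissible. Let $L$ be the solution space of the corresponding homogeneous equations.

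Let $f(y)$ be the number of fractional entries of $y$, minus the number of $e\in U$ that have a fractional entry. The fractional entries of such an $e$ have an integer sum. So there are at least two of them, and their sum is at most their number minus one. Consequently $y$ has at most $2f(y)$ fractional entries, and their total is at most $f(y)$.

Among the arrays supported on these entries, the first group of homogeneous equations defines a space of dimension $f(y)$. In the second group the equations with $i=v$ are then redundant. Hence the members of $L$ supported on the fractional entries of $y$ form a space of dimension at least
\begin{equation}\label{dim}
f(y)-(v-1)|\cH| .
\end{equation}

(a) At a vertex of $K$ this dimension is $0$. Thus $\sum_i|D_i|\ge vx([n])-(v-1)|\cH|$, and we take the largest $D_i$.

(b) Add the equations $y^i(S)=x(S)$ for all $i$ and all $S\in\cS$. A vertex of the smaller polytope has $f\le vr$, so it has at most $2vr$ fractional entries. Apply Lemma~\ref{partial} to this vertex, the space $L$, and the $v$ copies of each $S\in\cS$. We obtain $y\in K$ with $|y^i(S)-x(S)|\le E(2vr)$ for all $i$ and $S$. By (\ref{dim}), $f(y)\le(v-1)|\cH|+E(2vr)$. For some $i$ the fractional entries of $y^i$ add up to at most $f(y)/v$, and this $D_i$ is as required.
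\qedbox \end{proof}

\begin{proof}[of Theorem \ref{maintheorem}]
Let $0<\eta\le1/2$. It is enough to prove the bounds with factors $1\pm O(\eta)$. All other implied constants may depend on $\alpha$, $\beta$ and $\eta$.

\smallskip\noindent\emph{Upper bound.}
Call a positive integer $b$ \emph{good} if $c(b)\le\alpha b-1+\eta$. There is a $G$ such that any $G$ consecutive positive integers include a good one. For rational $\alpha$ its denominator will do. For irrational $\alpha$ choose $G$ so that $\alpha,2\alpha,\dots,G\alpha$ meet every arc of length $\eta$ modulo $1$.

Put $\zeta=1/(8G)$. If $k\le(\alpha-\zeta)n$, apply Lemma~\ref{scan} with $Y=[n]$ and $p=k/n$. If $m\ge\zeta n$, or if $n$ is below a suitable constant, ask all elements one by one. In the remaining case let $k'=k-m+1$ and
\[
q=\left\lceil\max\left\{\frac{\alpha n-k'+G}{1-\eta},\ \sqrt{\frac{2\tau(n-k')}{1-\alpha}}+1\right\}\right\rceil .
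\]
Then $q\le M/(1-\eta)+O(m)$. Since $\alpha n-k'<2\zeta n$ and $n$ is large, we also have $qG\le n$.

We can therefore choose good numbers $b_1,\dots,b_q$ with $b_t\le(q-t)/\tau+G$ and with sum $n'\le n$. Choose them so that $n'$ is largest. Then either $n'>n-G$, or $b_t>(q-t)/\tau$ for all $t$ and so $n'>q(q-1)/(2\tau)$. In both cases the definition of $q$ gives
\begin{equation}\label{cap}
\sum_{t=1}^q c(b_t)+n-n'\le n-(1-\alpha)n'-(1-\eta)q<k' .
\end{equation}

Ask disjoint sets $B_1,B_2,\dots$ of sizes $b_1,b_2,\dots$ in this order. Suppose $B_t$ is answered \yes{}. If $\beta b_t\ge m-1$, then $B_t$ has at least $m$ defectives, and Lemma~\ref{scan} with $p=\beta$ finishes the search in $\tau b_t+O(m)\le q-t+O(m)$ questions. If $\beta b_t<m-1$, we ask the elements of $B_t$ one by one, and go on unless $m$ defectives are known.

The second case occurs only if $m>1$, so $\beta>0$. Each set treated in this way has density above $\beta$ and size below $m/\beta$. All but the last of them together have fewer than $m$ defectives. So they cost at most $2m/\beta$ questions. The search cannot run out of sets, since by (\ref{cap}) there would then be fewer than $m-1+k'=k$ defectives. In total we use $q+O(m)$ questions.

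\smallskip\noindent\emph{Lower bound.}
We may take $m=1$. Consider an algorithm with $q$ questions, and let $0<u/v<\alpha$. First answer \no{} to every question. Let $x$ be $0$ on the named element and $u/v$ elsewhere, and let $\cH$ consist of the questions. Lemma~\ref{shares}(a) gives
\[
\frac uv(n-1)-\Bigl(1-\frac1v\Bigr)q<k,\qquad\mbox{so}\qquad q>\frac{un-kv}{v-1}-1 .
\]
Hence $q\ge\lambda(k/n)n-1$.

For the second term of $M$, fix $\gamma=u/v<\alpha$ with
\[
\tau':=\frac{\gamma-\beta}{1-1/v}\ge(1-\eta)\tau ,
\]
and fix $\gamma'\in[\gamma,\alpha)$ with $1-\gamma'\le(1+\eta)(1-\alpha)$. Put $F=2E(2v(q+1))$, so $F=o(q)$ as $q\to\infty$. Call a question $Q$ \emph{small} if $(\alpha-\gamma')|Q|\le F$, and \emph{large} otherwise. We answer \no{} to all small questions. To the $i$th large question we answer \yes{} exactly if
\begin{equation}\label{rule}
(\gamma-\beta)|Q|>(1-1/v)(q-i)+F+1 .
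\end{equation}

Define $x_e$ by the first of the following rules that applies. It is $0$ for the named element, $\gamma$ if $e$ is in a small question, $\gamma'$ if $e$ is in a question answered \no{}, and $1$ otherwise. Apply Lemma~\ref{shares}(b), with the small questions in $\cH$, and the large questions and $[n]$ in $\cS$.

A small question has $|D\cap Q|\le\gamma|Q|<\alpha|Q|$. A large question answered \no{} has $|D\cap Q|\le\gamma'|Q|+F<\alpha|Q|$. If the $i$th large question was answered \yes{}, then $|\cH|\le q-i$, and (\ref{rule}) gives
\[
|D\cap Q|\ge\gamma|Q|-1-(1-1/v)(q-i)-F>\beta|Q| .
\]
So all answers are legal.

The small questions cover $O(qF)=o(q^2)$ elements. By (\ref{rule}), the large questions answered \no{} cover at most $q^2/(2\tau')+o(q^2)$ elements. Also $|D|\ge x([n])-q-F$. Therefore
\[
n-k<n-|D|\le\frac{1+\eta}{1-\eta}\cdot\frac{(1-\alpha)q^2}{2\tau}+o(q^2).
\]
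The error term depends only on $q$, $\alpha$, $\beta$ and $\eta$, and the lower bound follows.
\qedbox \end{proof}

\section{The case of variable thresholds}\label{variable}

Now every type with gap $\varepsilon=1/a$ is allowed, where $a$ is a positive integer. On sets of size at most $a$ the type $(\varepsilon,0)$ is a classical test. By Theorem~4 of \cite{gkpw}, finding one of $k$ defectives takes at least $\lceil\log(n-k+1)\rceil$ yes-no questions of any kind. If $n-k<a$, binary search on any $n-k+1$ elements attains this bound. So we may assume $n-k\ge a$.

For integers $q,j\ge0$ let
\[
P_q(j)=\sum_{i=0}^{j}\binom qi(j+1-i).
\]
We have $P_q(0)=1$ and $P_0(j)=j+1$. For $j\ge1$, Pascal's rule gives
\begin{equation}\label{pascal}
P_{q+1}(j)=P_q(j)+P_q(j-1),\qquad\mbox{and so}\qquad P_q(j)\ge q+j+1 .
\end{equation}
Let $N=\lceil n/a\rceil$, and let $T$ be the smallest $q\ge0$ such that
\begin{equation}\label{defT}
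jN-k<P_q(j)-1\qquad\mbox{for all }j=1,\dots,a .
\end{equation}
The case $j=a$ shows that $T\ge1$.

\begin{theorem}\label{pascaltheorem}
For all positive integers $n$, $k$, $a$ with $n-k\ge a$,
\[
T+\lfloor\log a\rfloor-3E(T)-2\le g^*(n,k,1/a)\le T+\lceil\log a\rceil .
\]
In particular, $g^*(n,k,1/a)\sim T+\log a$ as $n-k\to\infty$, uniformly in this range.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Partition $[n]$ into $N$ blocks of size at most $a$. We label blocks by binary words of length $T$. The weight $|z|$ of a word is its number of ones, and its \emph{cost} is $\max\{|z|-1,0\}$. List the words of weight at most $a$ in order of increasing weight. Let $\mathcal{C}$ consist of the first $N$ of them, or of all of them if there are fewer. Assign these words to distinct blocks, and discard the other $N-|\mathcal{C}|$ blocks.

Let $j=a$ if some block is discarded, and otherwise let $j$ be the largest cost in $\mathcal{C}$. All words of cost less than $j$ are in $\mathcal{C}$, so
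\begin{align*}
\sum_{z\in\mathcal{C}}\mathrm{cost}(z)+a(N-|\mathcal{C}|)
&=jN-\sum_{z\in\{0,1\}^T}\max\{j-\mathrm{cost}(z),0\}\\
&=jN-(P_T(j)-1)<k .
\end{align*}
The last step is (\ref{defT}), or is trivial if $j=0$. Hence the number of defectives in the labelled blocks exceeds the total cost of $\mathcal{C}$.

For a word $\sigma$ of length at most $T$, let $\mathcal{C}_\sigma$ be the set of words in $\mathcal{C}$ that begin with $\sigma$, and let $V_\sigma$ be the union of their blocks. If $\mathcal{C}_\sigma$ is nonempty, put
\[
\varphi(\sigma)=1+\sum_{z\in\mathcal{C}_\sigma}\bigl(|z|-|\sigma|-1\bigr).
\]
This is nonnegative, because at most one $z\in\mathcal{C}_\sigma$ has $|z|=|\sigma|$. For the empty word it is the total cost of $\mathcal{C}$. We extend $\sigma$ letter by letter, so that $V_\sigma$ always contains more than $\varphi(\sigma)$ defectives.

The set $\mathcal{C}$ is closed under changing a one to a zero, so $\mathcal{C}_{\sigma0}$ is nonempty. If $\mathcal{C}_{\sigma1}$ is empty, we pass to $\sigma0$. Otherwise
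\[
\varphi(\sigma)=\varphi(\sigma0)+\varphi(\sigma1)+|\mathcal{C}_{\sigma1}|-1 .
\]
We ask $Q=V_{\sigma1}$ with $\beta=\varphi(\sigma1)/|Q|$ and $\alpha=\beta+1/a$. If this $\alpha$ exceeds $1$, we do not ask and take the answer to be \no{}. After \yes{} we pass to $\sigma1$. After \no{} the set $Q$ has fewer than $\alpha|Q|\le\varphi(\sigma1)+|\mathcal{C}_{\sigma1}|$ defectives. Then $V_{\sigma0}$ has more than $\varphi(\sigma0)$, and we pass to $\sigma0$. After at most $T$ questions we reach a single block that contains a defective, and binary search finds one with $\lceil\log a\rceil$ more.

\smallskip\noindent\emph{Lower bound.}
Since $n-k\ge a$, any algorithm needs at least $\lfloor\log a\rfloor$ questions. Consider one with $q+\lfloor\log a\rfloor$ questions, where $q\ge0$. Put
\[
E=E(q+1),\qquad h=\lceil3E\rceil,\qquad R_t(j)=P_{t+h}(j)-E-1 .
\]
We answer the first $q$ questions. While doing so we keep a vector $x\in[\varepsilon,1]^n$, and a set $U$ on which $x$ equals $\varepsilon$. At the start all $x_e$ are $1$ and $U$ is empty. For $1\le j\le a$ and $A\subseteq[n]$ let
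\[
w_j(A)=\sum_{e\in A}\min\{x_e,j\varepsilon\}.
\]
The number $R_t(j)$ is the reserve we need in $w_j$ when $t$ questions remain.

Suppose $Q$ is asked with type $(\alpha,\beta)$, and $t$ of the first $q$ questions come after it. If
\begin{equation}\label{safe}
w_j(Q\setminus U)-R_t(j)>\beta|Q|\qquad\mbox{for some }j\in\{1,\dots,a\},
\end{equation}
we answer \yes{} and change nothing. Otherwise we answer \no{} and replace $x_e$ by $\min\{x_e,\xi\}$ for all $e\in Q$, where $\xi$ is chosen as follows.
\begin{itemize}
\item If $\beta|Q|\ge E$, the question is \emph{soft}. We take the largest $\xi\in[\varepsilon,1]$ for which the new value of $x(Q)$ is at most $\alpha|Q|-E$. It exists, since $\varepsilon|Q|=\alpha|Q|-\beta|Q|$.
\item If $\beta|Q|<E$, the question is \emph{hard}. We take $\xi=\varepsilon$ and add $Q$ to $U$. The new value of $x(Q)$ is $\varepsilon|Q|$, which lies between $\alpha|Q|-E$ and $\alpha|Q|$.
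\end{itemize}

We claim that this step lowers $w_j(A)$ by at most $P_{t+h}(j-1)-1$, for every $A$ and $j$. It is enough to treat $A=Q$. Nothing is lost if the answer is \yes{} or if $\xi\ge j\varepsilon$. So let the answer be \no{} and let $\xi<j\varepsilon$. Then $j\ge2$ and $\xi<1$. The new value of $w_j(Q)$ equals the new value of $x(Q)$, which is at least $\alpha|Q|-E$. Before the step $x$ equalled $\varepsilon$ on $U$ and (\ref{safe}) failed, so
\[
w_j(Q)\le w_{j-1}(Q\setminus U)+\varepsilon|Q|\le R_t(j-1)+\alpha|Q| .
\]
The loss is thus at most $R_t(j-1)+E$, as claimed. By (\ref{pascal}), the last $t$ questions together lower $w_j(A)$ by at most
\begin{equation}\label{loss}
P_{t+h}(j)-P_h(j)-t .
\end{equation}

After our $q$ answers only $\lfloor\log a\rfloor$ questions remain. So the elements that the algorithm can still name form a set $B$ of size at most $a$. Set $x_e=0$ on $B$. This lowers each $w_j(A)$ by at most $j\varepsilon a=j$.

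Now apply Lemma~\ref{round} with $r=q+1$. Let $\cH$ consist of the hard questions. Let $\cS$ consist of $[n]$, the soft questions, and the sets $Q\setminus U$ for the questions answered \yes{}, with $U$ taken at the time of the question. The resulting set $D$ misses $B$. By the upper bounds of the lemma, it makes every answer \no{} legal.

Suppose $A\in\cS$ was disjoint from $U$ at a moment when $t$ of the $q$ questions were still to come. Only later hard questions can meet $A$, so $d(A)\le t$. Let $w_j(A)$ denote the value at that moment. By (\ref{loss}) and Lemma~\ref{round},
\begin{align*}
|D\cap A|&\ge w_j(A)-\bigl(P_{t+h}(j)-P_h(j)-t\bigr)-j-t-2E\\
&\ge w_j(A)-R_t(j),
\end{align*}
where we used $P_h(j)\ge h+j+1$ and $h\ge3E$. By (\ref{safe}), every answer \yes{} is therefore legal. Whatever legal answers follow, the algorithm names an element outside $D$. Hence $|D|<k$.

Finally take $A=[n]$ and $t=q$. For every $j=1,\dots,a$ we get
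\[
k>|D|\ge\frac{jn}{a}-P_{q+h}(j)+1\ge jN-P_{q+h+1}(j)+1,
\]
since $P_{q+h}(j-1)\ge j$. This is (\ref{defT}) for $q+h+1$, so $T\le q+h+1$. If $q<T$, then $h\le3E(T)+1$, and the lower bound follows.

The last statement holds because $E(T)=o(T)$ and $T+\lceil\log a\rceil\ge\log(n-k+1)$.
\qedbox \end{proof}

We now evaluate $T$ for a fixed fraction of defectives. Let $H_2$ be the binary entropy function.

\begin{corollary}\label{regimes}
Fix $0<p<1$, let $k=\lceil pn\rceil$, and let $n\to\infty$. Let $a=a(n)$ be a positive integer and $r=\lfloor ap\rfloor+1$.
\begin{enumerate}
\item[(i)] If $a$ is fixed, then $g^*(n,k,1/a)\sim\bigl(r!\,(r/a-p)\,n\bigr)^{1/r}$.
\item[(ii)] If $a=o(\log n/\log\log n)$, then $g^*(n,k,1/a)$ grows faster than every power of $\log n$.
\item[(iii)] If $a\sim\rho\log n$ with $\rho>0$ fixed, then $g^*(n,k,1/a)\sim\kappa\log n$. Here $\kappa=1$ if $\rho\ge1/(2p)$, and otherwise $\kappa>1$ is the solution of $\kappa H_2(\rho p/\kappa)=1$.
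\end{enumerate}
\end{corollary}

\begin{proof}
For $j<r$ we have $jN-k<j\le P_q(j)-1$, so only $j\ge r$ matters in (\ref{defT}). For fixed $j$ we have $P_q(j)\sim q^j/j!$. If $a$ is fixed, the condition for $j=r$ therefore holds from $q\sim(r!(r/a-p)n)^{1/r}$ on, while those for $j>r$ only need $q=O(n^{1/j})$. This proves (i).

For the rest we may assume $a\to\infty$, since a smaller gap never hurts. Then $r+1\le a$ for large $n$. Put $S(q,j)=\sum_{i\le j}\binom qi$. For $j\ge1$ we have $S(q,j)\le P_q(j)-1\le(j+1)S(q,j)$. Condition (\ref{defT}) for $j=r+1$, together with $k\le rN$, gives
\[
S(T,r+1)>\frac{N}{r+2}.
\]
Conversely, $S(q,r)\ge aN$ implies $T\le q$.

As $S(T,r+1)\le(T+1)^a$, the displayed inequality gives $T+1\ge n^{(1-o(1))/a}$ in case (ii), which proves it. In case (iii) we have $r\sim\rho p\log n$. For $q\sim\kappa\log n$, both $\log S(q,r)$ and $\log S(q,r+1)$ are then asymptotic to
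\[
\kappa\,H_2\bigl(\min\{1/2,\rho p/\kappa\}\bigr)\log n .
\]
The coefficient is continuous and strictly increasing in $\kappa$. So $T/\log n$ tends to the value of $\kappa$ at which the coefficient is $1$.
\qedbox \end{proof}

\noindent\emph{Remark.} A standard step in derandomization finds an element of a set of density at least $p$ by halving, using density estimates with additive error of order $p/\log n$ (see Section~1.2.1 of Servedio and Tan \cite{st}). Corollary~\ref{regimes} shows that this precision is almost necessary. Indeed, if a density is known to lie in an interval of length $\ell\ge1/a$, one question with gap $1/a$ shortens the interval to length $(\ell+1/a)/2$. So $\lceil\log a\rceil$ questions give an estimate with error at most $1/a$. By (ii), for fixed $p$, a deterministic search that sees the set only through polylogarithmically many estimates needs error $O(\log\log n/\log n)$. This holds even if it may ask about arbitrary subsets.

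\section{Open problems}\label{open}

The error term $E(T)$ in Theorem~\ref{pascaltheorem} comes only from the rounding. Is $g^*(n,k,1/a)=T+\log a+O(1)$ whenever $n-k\ge a$? If $1/\varepsilon$ is not an integer, we have given only the order of magnitude of $g^*$, for fixed $p$ and $\varepsilon$. Theorem~\ref{maintheorem} suggests that a uniform formula has to involve the rational approximations of $\varepsilon$.

We do not know the leading constant in Theorem~\ref{staircase} for a general finite set of types. A questioner can imitate other thresholds by adding elements of known low density to her questions. The algorithms of Theorems~\ref{maintheorem} and~\ref{pascaltheorem} never do this, but with several fixed types it might help.

Theorem~\ref{maintheorem} leaves out $\beta=0$ with $m>1$. There a \yes{} guarantees only one defective, however large the set is, and the dependence on $m$ may be different. Finally, our lower bounds use the promise $|D|\ge k$, as in \cite{gkpw}. Removing defectives can make a \yes{} illegal, so it is not clear that the same formulas hold when the number of defectives is known exactly.

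\end{document}
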